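# THRUST RELAXATION FOR ASTEROID POWERED DESCENT UNDER ARBITRARY POSITION CONSTRAINTS VIA RETIMING

Claude

*Autonomous unpublished manuscript*

This paper determines when the slack variable relaxation of the fuel optimal asteroid powered descent problem is equivalent to the original problem. The flight time is fixed, the mass varies, gravity is continuous and nonlinear, and the position is confined to a closed set fixed in a possibly tumbling asteroid. For every such set, a relaxed trajectory with piecewise continuous thrust can be flown on its own path with admissible thrust and the same flight time and fuel. For every such set, the two problems also have the same infimal fuel for all but countably many values of the maximum thrust, provided the relaxed optimum leaves some propellant. If the set is semialgebraic, or if it is bounded by 2/3-Hölder terrain and gravity is 1/2-Hölder, there is no exceptional value and the optimum is attained whenever the relaxed problem is feasible. An example shows that both of these last conclusions can fail for general closed sets.

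## INTRODUCTION

A spacecraft descending to an asteroid has to stay clear of an irregular surface, remain inside an approach cone and avoid hazards. The region left by these requirements is usually nonconvex, and it can have corners, cusps and corridors of zero width. In addition, the engine cannot be throttled below a positive minimum. The standard treatment of this bound replaces the thrust magnitude by a slack variable. The question investigated here is whether that replacement changes the answer when the position constraint is arbitrary and may be active for any part of the flight.

Açıkmeşe and Ploen introduced the relaxation for Mars landing in constant gravity [2]. It was extended to general linear systems [3], to nonlinear dynamics [4], and to linear systems with persistently active linear state constraints under a strong controllability condition [5]. Reference [6] surveys this theory, and Yang et al. give unified sufficient conditions for convex state constraints [7]. A long fixed flight time can defeat the usual argument. Remedies for linear systems are given in [8] for continuous time and in [9] for discrete time. In general control theory, relaxation under state constraints is usually justified by an inward pointing condition [10, 11], and a gap can occur even for a controllable system with smooth constraints [12].

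The starting point of this paper is Proposition 1 of Pinson and Lu [1]. It asserts that the relaxed and original asteroid problems have the same solution for a fixed flight time, with the glide slope constraint removed. Read as a claim about every relaxed solution, it fails for long flights, as an example below shows. The claim that can be proved is that a relaxed trajectory can be *replaced* by an admissible one.

This paper proves such replacement results with the position constraint retained. No convexity, constraint qualification, transversality condition or restriction on the contact times is assumed, and the Minimum Principle is not used. Unused thrust is spent on speeding up and slowing down along the path already chosen, which cannot violate a position constraint. To the author's knowledge, no earlier equivalence result for this relaxation covers all closed sets or all semialgebraic sets.

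Three ingredients come from earlier work. Retiming a fixed path is classical in robotics [13]. Bang-bang replacement of a scalar second order control with the same boundary data is due to Cerf and Mariconda [14], and Lemma 2 is an elementary case of it. Assembling local modifications by a Vitali covering is standard for differential inclusions [15].

The two problems and the main propositions are stated first. The following sections develop the local modifications and combine them into proofs. Examples then show the limits of the results.

## ORIGINAL PROBLEM FORMULATION

The motion is described in the asteroid centered fixed frame of [1], with position $r$, velocity $v$, mass $m$ and thrust $T$. The acceleration not due to thrust is

$$f(t,r,v)=-2\omega\times v-\dot\omega\times r-\omega\times(\omega\times r)+\nabla U(r).\tag{1}$$

The admissible positions form a closed set $K\subset\mathbb R^3$ that does not depend on time. Only the following properties of $f$ are used.

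**(A1)** The function $f$ is continuous on $[0,t_f]\times K\times\mathbb R^3$, and $|f|\le C(1+|r|+|v|)$.

**(A2)** On each bounded subset of this domain, $|f(t,r,v)-f(t,r',v')|\le C\left(|r-r'|^{1/2}+|v-v'|\right)$.

Condition (A1) is assumed throughout, and (A2) only where stated. Both hold when $\omega$ is continuously differentiable and $U$ is the potential of a bounded body of bounded density, because $\nabla U$ is then bounded and log-Lipschitz. This includes the polyhedron model up to its edges. Both also hold for a truncated spherical harmonic model if $0\notin K$.

Let $0<T_{min}\le T_{max}$, $0<m_{dry}<m_{wet}$ and $r_0\ne r_f$. For a given $t_f$, Problem P1 is

$$\begin{aligned}
\min\ & m_{wet}-m(t_f)\\
\text{s.t. }& \dot r=v,\qquad \dot v=T/m+f(t,r,v),\qquad \dot m=-|T|/v_{ex},\\
& T_{min}\le |T|\le T_{max},\qquad r(t)\in K,\qquad m\ge m_{dry},\\
& (r,v,m)(0)=(r_0,v_0,m_{wet}),\qquad (r,v)(t_f)=(r_f,v_f).
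\end{aligned}\tag{2}$$

Controls are measurable, and conditions on them hold almost everywhere (a.e.).

A stronger result will hold for a large class of sets. A point $p\in K$ is a *terrain point* if, in some Cartesian coordinates, $K$ coincides near $p$ with $\{y_3\ge H(y_1,y_2)\}$, where $H$ is Hölder continuous with exponent $2/3$. The set $K$ is *regular* if there are countably many embedded $C^2$ submanifolds contained in $K$, of any dimensions from 0 to 3, that cover every point of $K$ other than the terrain points.

Every closed semialgebraic set is regular, because it is a finite union of smooth submanifolds [16]. Such sets are formed from polynomial equations and inequalities by finite unions and intersections. An example is a glide slope cone intersected with the closed exteriors of a polyhedral shape model and of several keep-out ellipsoids, however these surfaces meet. The region above a terrain of Hölder exponent at least $2/3$ is also regular, even if the terrain is nowhere differentiable.

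## RELAXATION OF THE PROBLEM

Problem P2 is obtained from Eq. (2) by adding a control $T_m$ and replacing the mass equation and thrust bounds with

$$\dot m=-T_m/v_{ex},\qquad |T|\le T_m,\qquad T_{min}\le T_m\le T_{max}.\tag{3}$$

A trajectory is written $x=(r,m)$, where $v=\dot r$ and $m$ are Lipschitz. It determines its controls through

$$T=m\left(\ddot r-f(t,r,v)\right),\qquad T_m=-v_{ex}\dot m.\tag{4}$$

A time at which $|T|<T_m$ is a *slack time*. A trajectory feasible for P2 is feasible for P1 exactly when its slack times form a null set. Distance is measured by

$$\|\tilde x-x\|=\max_t\left(|\tilde r-r|+|\tilde v-v|+|\tilde m-m|\right).\tag{5}$$

Let $J_1$ and $J_2$ be the infimal costs of the two problems, infinite in case of infeasibility. Clearly $J_2\le J_1$. A P2 trajectory $x$ is *recoverable* if, for every $\varepsilon>0$, there is a P1 trajectory $\tilde x$ with $\|\tilde x-x\|\le\varepsilon$ and $\tilde m(t_f)=m(t_f)$.

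**Proposition 1:** *Let $K$ be any closed set, and assume (A1).*

*(a) Let $x$ be feasible for P2, with $T$ continuous at almost every time (for instance, piecewise continuous). Then $x$ is recoverable by trajectories that stay on its path $r([0,t_f])$.*

*(b) Let $x$ be feasible for P2, with $\operatorname{ess\,sup}T_m<T_{max}$ and $m(t_f)>m_{dry}$. Then $x$ is a limit of P1 trajectories that stay on its path.*

*(c) Fix all data except $T_{max}$. For all but countably many values of $T_{max}$, the equality $J_1=J_2$ holds whenever $J_2<m_{wet}-m_{dry}$.*

**Proposition 2:** *Let $K$ be regular, and assume (A1) and (A2). Then every trajectory feasible for P2 is recoverable. If P2 is feasible, the following statements hold.*

*(a) Both problems have optimal solutions, and $J_1=J_2$.*

*(b) The solution set of P2 is the closure of the solution set of P1. In particular, a unique or isolated solution of P2 solves P1.*

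*(c) Every local minimizer of P1 is a local minimizer of P2.*

*Condition (A2) is unnecessary if $K$ is a countable union of $C^2$ submanifolds.*

The proofs occupy the next five sections. They use Schauder's theorem in the form that a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point.

## LOCAL REPLACEMENT OF A TRAJECTORY

In Lemmas 1 through 7, $x$ is feasible for P2. A *patch* is a trajectory $(\tilde r,\tilde m)$ on an interval $[a,b]\subset[0,t_f]$, $a<b$, that stays in $K$, satisfies Eq. (3), and has the same position, velocity and mass as $x$ at both ends. Its *size* is the maximum in Eq. (5) taken over $[a,b]$. A time *admits small patches* of a given kind if it lies in the interval of such a patch with arbitrarily small length and size.

**Lemma 1:** *Suppose almost every time in $E\subset(0,t_f)$ admits small patches of a given kind. For each $\varepsilon>0$ there are a P2 trajectory $\tilde x$, with $\|\tilde x-x\|\le\varepsilon$ and $\tilde m(t_f)=m(t_f)$, and countably many disjoint intervals covering almost all of $E$, with these properties. On each interval, $\tilde x$ is a patch of that kind. Outside them, it has the same state as $x$ and, a.e., the same controls.*

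**Proof:** The Vitali covering theorem selects disjoint intervals that cover almost all of $E$ and carry patches of size at most $\varepsilon$. Let $x_n$ be obtained by inserting the first $n$ patches. It is feasible for P2.

All patches have bounded states and mass at least $m_{dry}$, so their accelerations and mass rates are uniformly bounded. The total length of the remaining intervals tends to zero. Therefore $\ddot r_n$ and $\dot m_n$ converge a.e. and in $L^1$, and $x_n$ converges in the norm of Eq. (5). The limit has the stated properties. ∎

The next lemma selects two switching times that restore position and velocity.

**Lemma 2:** *Let $u_+,u_-$ be bounded measurable functions on $[a,b]$ with $u_-<0<u_+$ a.e. There is a unique interval $[t_1,t_2]\subset[a,b]$ such that the function $w$, equal to $u_-$ on $[t_1,t_2]$ and to $u_+$ elsewhere, satisfies*

$$\int_a^b w\,dt=\int_a^b t\,w\,dt=0.\tag{6}$$

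*The map $(u_+,u_-)\mapsto w$ is continuous in $L^1$.*

**Proof:** Let $d\nu=(u_+-u_-)\,dt$. The first condition says that $\nu([t_1,t_2])=\int u_+\,dt$, a number strictly between $0$ and $\nu([a,b])$. The intervals of this measure form a continuous family that slides from $t_1=a$ to $t_2=b$. Along the family,

$$\int t\,w\,dt=\int t\,u_+\,dt-\int_{t_1}^{t_2}t\,d\nu$$

is continuous and strictly decreasing. When $t_1=a$ it equals $\int(t-t_2)w\,dt>0$, and when $t_2=b$ it equals $\int(t-t_1)w\,dt<0$. It therefore has exactly one zero.

If the data converge in $L^1$, every limit point of the switching times satisfies Eq. (6) for the limiting data. By uniqueness the switching times converge, and so does $w$. ∎

## CHANGE OF TIME ALONG THE PATH

A time $t_0\in(0,t_f)$ is *retimable* if $v(t_0)\ne0$ and, for some $\eta>0$, the following hold a.e. on a neighborhood of $t_0$:

- $|T|\le T_m-\eta$;
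- either $T_m$ is constant on the neighborhood, or $T_m\le T_{max}-\eta$ throughout it.

**Lemma 3:** *Every retimable time admits small patches with $|\tilde T|=\tilde T_m$ a.e.*

**Proof:** Let $c$ be the constant value of $T_m$ in the first case, and let $c=T_{min}$ in the second. Put $P_0=m(t_0)v(t_0)$ and $R=4T_{max}/|P_0|$. Take an interval $[a,b]$ containing $t_0$, of small length $h$.

Let $\Lambda$ be the set of $\lambda\in C^1([a,b])$ such that $\lambda$ and $\dot\lambda$ vanish at both ends and $\dot\lambda$ is $R$-Lipschitz. This set is convex and compact. For $\lambda\in\Lambda$ put $\varphi(t)=t+\lambda(t)$. If $Rh\le1/2$, then $1/2\le\dot\varphi\le3/2$ and $\varphi$ maps $[a,b]$ onto itself. Define

$$\tilde r=r\circ\varphi,\qquad \tilde m=m\circ\varphi+\frac{c\,\lambda}{v_{ex}}.\tag{7}$$

These functions match the state of $x$ at both ends, and $\tilde r$ stays on the path of $x$. Their distance from $x$ is $O(h)$. By Eq. (4), their slack variable is

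$$\tilde T_m=c+\dot\varphi\,(T_m\circ\varphi-c).\tag{8}$$

In the first case $\tilde T_m=c$. In the second case $T_{min}\le\tilde T_m\le T_{max}-\eta+RhT_{max}$. For small $h$, the bounds on $\tilde T_m$ in Eq. (3) hold in both cases.

The thrust is $\tilde T=\ddot\lambda P+Q$, where

$$P=\tilde m\,(v\circ\varphi),\qquad Q=\tilde m\left[\dot\varphi^2\,(\ddot r\circ\varphi)-f\big(t,\,r\circ\varphi,\,\dot\varphi\,(v\circ\varphi)\big)\right].\tag{9}$$

None of $P$, $Q$ and $\tilde T_m$ involves $\ddot\lambda$. As $h\to0$,

$$P\to P_0,\qquad Q-T\circ\varphi\to0,\qquad \tilde T_m-T_m\circ\varphi\to0,$$

uniformly in $\lambda\in\Lambda$ and in almost every $t$. This follows from the boundedness of $\ddot r$ and the uniform continuity of $f$ on compact sets. Fix $h$ so small that $|P_0|/2\le|P|\le2|P_0|$ and $|Q|\le\tilde T_m-\eta/2$.

The equation $|uP+Q|=\tilde T_m$ then has two roots $u_-<0<u_+$. The triangle inequality gives

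$$\frac{\eta}{4|P_0|}\le|u_\pm|\le R.\tag{10}$$

Let $w$ be the function that Lemma 2 assigns to these roots, and set

$$(\mathcal N\lambda)(t)=\int_a^t(t-s)\,w(s)\,ds.$$

By Eq. (6) and Eq. (10), $\mathcal N$ maps $\Lambda$ into itself.

To check continuity, let $\lambda_n\to\lambda$ in $\Lambda$. For every bounded measurable $g$, the compositions $g\circ\varphi_n$ converge to $g\circ\varphi$ in $L^1$. This is clear for continuous $g$, and it extends by density because $\|g\circ\varphi_n\|_{L^1}\le2\|g\|_{L^1}$. Hence $P$, $Q$ and $\tilde T_m$ converge in measure. The roots are bounded and depend continuously on these quantities, so they converge in $L^1$. Lemma 2 now shows that $\mathcal N\lambda_n\to\mathcal N\lambda$ in $C^1$.

Schauder's theorem gives a fixed point. There $\ddot\lambda=w\in\{u_-,u_+\}$ a.e., which means $|\tilde T|=\tilde T_m$ a.e. ∎

## SMOOTHING OF THE RELAXED TRAJECTORY

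A slack time need not be retimable. The spacecraft may be at rest, and the slack times may form a nowhere dense set of positive measure. Both difficulties are treated by first replacing short arcs with arcs of nearly constant acceleration.

A time $t_0\in(0,t_f)$ at which $v$ is differentiable is *smoothable* if the following holds for every $\varepsilon>0$. There are an interval $[a,b]\ni t_0$ of length less than $\varepsilon$ and a curve $\tilde r:[a,b]\to K$ with Lipschitz derivative, matching $r$ and $v$ at both ends, such that

$$\dot{\tilde r}\ne0\quad\text{and}\quad|\ddot{\tilde r}-\ddot r(t_0)|\le\varepsilon\quad\text{a.e.}\tag{11}$$

**Lemma 4:** *If almost every slack time of $x$ is smoothable, then $x$ is recoverable.*

**Proof:** Let $t_0$ be a smoothable slack time at which $m$ is differentiable. Pair the curve in Eq. (11) with the affine function $\tilde m$ that interpolates $m$ at $a$ and $b$. Then $\tilde T_m$ is constant. It is an average of $T_m$, so it lies in $[T_{min},T_{max}]$.

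As $\varepsilon\to0$, this constant tends to $T_m(t_0)$, and $\tilde T$ tends uniformly to $T(t_0)$. Since $|T(t_0)|<T_m(t_0)$, the time $t_0$ admits small patches on which almost every time is retimable.

Apply Lemma 1 to the slack set with these patches. Almost every slack time of the resulting trajectory is retimable. Apply Lemma 1 again, now with the patches of Lemma 3. The final trajectory has no slack a.e., has the original final mass, and is as close to $x$ as desired. ∎

Times of rest require no assumption on $K$.

**Lemma 5:** *Almost every time at which $v=0$ is smoothable.*

**Proof:** Let $Z=\{t:v(t)=0\}$, and let $\ell(t)$ be the measure of $[0,t]\setminus Z$. The number $L=\ell(t_f)$ is positive because $r_0\ne r_f$. Since $\ddot r=0$ a.e. on $Z$,

$$|v(t)-v(s)|\le M|\ell(t)-\ell(s)|,\qquad M=\|\ddot r\|_\infty.$$

Thus $v=V\circ\ell$ for an $M$-Lipschitz function $V$ on $[0,L]$. Put $\gamma(s)=r_0+\int_0^sV$. The derivative of $\gamma\circ\ell$ equals $v$ a.e., so $r=\gamma\circ\ell$. In particular, $\gamma$ takes its values in $K$. The zero set of $V$ is $\ell(Z)$, which is null because $\dot\ell=0$ a.e. on $Z$.

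Almost every $a\in Z$ satisfies $\ddot r(a)=0$ and $\dot\ell(a)=0$, and is a limit of points $b\in Z$ with $b>a$. For such $a$ and $b$, put $\kappa=(\ell(b)-\ell(a))/(b-a)$ and

$$\psi(t)=\begin{cases}\ell(a)+\kappa\,(t-a),&\kappa>0,\\ \ell(a)\pm\beta\,(t-a)(b-t),&\kappa=0.\end{cases}\tag{12}$$

In the second case, the sign and a small $\beta>0$ are chosen so that $\psi$ stays in $[0,L]$.

The curve $\tilde r=\gamma\circ\psi$ matches $r$ at both ends. Its velocity $V(\psi)\dot\psi$ vanishes at both ends and is nonzero a.e. Finally,

$$|\ddot{\tilde r}|\le M\max\dot\psi^2+\max|V|\,\max|\ddot\psi|.$$

This bound can be made arbitrarily small, since $\kappa\to0$ as $b\downarrow a$ and $\beta$ is free. ∎

The next lemma allows the trajectory to leave and rejoin a submanifold in any manner.

**Lemma 6:** *Let $\Sigma\subset K$ be an embedded $C^2$ submanifold. Almost every time at which $r\in\Sigma$ and $v\ne0$ is smoothable.*

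**Proof:** Cover $\Sigma$ by countably many open sets $W$, each with a $C^2$ diffeomorphism $\chi$ that carries $\Sigma\cap W$ onto $\Pi\cap\chi(W)$ for a linear subspace $\Pi$. It suffices to treat one of them. Put $y=\chi\circ r$, and let $E$ consist of the nonisolated points of $\{t:r(t)\in\Sigma\cap W\}$. Only countably many points have been discarded, and both $y$ and $\dot y$ belong to $\Pi$ on $E$.

Almost every $a\in E$ is a point of differentiability of $v$ and a limit of points $b\in E$ with $b>a$. Fix such an $a$ with $v(a)\ne0$, and put $h=b-a$. Let $Y$ be the cubic that matches $y$ and $\dot y$ at $a$ and $b$. Its data lie in $\Pi$, so it takes its values in $\Pi$.

Let $q$ be the second order Taylor polynomial of $y$ at $a$. Since $\dot y$ is differentiable at $a$, the cubic $Y-q$ has end values $o(h^2)$ and end derivatives $o(h)$. Therefore $\ddot Y\to\ddot y(a)$ uniformly on $[a,b]$ as $b\downarrow a$. Also $Y\to y(a)$ and $\dot Y\to\dot y(a)$.

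For small $h$, the curve $\tilde r=\chi^{-1}\circ Y$ is defined, lies in $\Sigma$, matches the end data and has nonzero velocity. By the chain rule, $\ddot{\tilde r}\to\ddot r(a)$ uniformly. ∎

## LIFTING FROM ROUGH TERRAIN

A rough terrain need not contain any smooth curve, so here the trajectory is lifted into the interior of $K$. The thrust can be changed only at slack times. At the other times, the change in $f$ causes a sideways drift. At time $d$ from an end of the patch, the lift has order $d^2$ and the drift is $o(d^3)$. This is the source of the exponent $2/3$. All variables in this section are taken to be dimensionless.

**Lemma 7:** *Assume (A2). Almost every slack time at which $r$ is a terrain point admits small patches with $\tilde r(t)$ in the interior of $K$ for $a<t<b$.*

**Proof:** It suffices to consider the times in $F=\{t:T_m-|T|\ge\eta\}$ for a fixed $\eta>0$. By the Lebesgue density theorem and Egorov's theorem, $F$ is, up to a null set, a countable union of sets $F'$ on which the density of $F$ converges uniformly to one. All but countably many $a\in F'$ are limits of points $b\in F'$ with $b>a$. Fix such an $a$ for which $r(a)$ is a terrain point.

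Put $h=b-a$ and $d(t)=\min(t-a,\,b-t)$. There are numbers $\sigma>0$, tending to zero with $h$, such that

$$\operatorname{meas}\{t\in[a,b]\setminus F:\ d(t)\le s\}\le\sigma s,\qquad 0<s\le h.\tag{13}$$

All estimates below are for sufficiently small $h$.

First construct a correction operator. Let $I_1$ and $I_2$ be the second and fourth fifths of $[a,b]$. For a bounded measurable function $k$, let $Gk$ vanish together with its derivative at both ends and satisfy

$$\frac{d^2}{dt^2}Gk=k\,\mathbf 1_{[a,b]\setminus F}+c_1\mathbf 1_{F\cap I_1}+c_2\mathbf 1_{F\cap I_2}.\tag{14}$$

The constants are determined by the two moment conditions in Eq. (6). Each set $F\cap I_i$ has measure at least $h/10$, and their barycenters are at least $h/5$ apart. Hence the constants exist, are unique and linear in $k$, and satisfy

$$|c_i|\le\frac{50}{h}\int_{[a,b]\setminus F}|k|\,dt.$$

Suppose $|k|\le Nd^{\,j}$ with $j=0$ or $1$. Integrate Eq. (14) from the nearer end, using Eq. (13) and the fact that $d\ge h/5$ on each $I_i$. With an absolute constant $C_0$, this gives

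$$|c_i|\le C_0N\sigma h^j,\qquad \left|\tfrac{d}{dt}Gk\right|\le C_0N\sigma d^{\,j+1},\qquad |Gk|\le C_0N\sigma d^{\,j+2}.\tag{15}$$

Next construct the lift. The function $B_0=(t-a)^2(b-t)^2/h^2$ satisfies $B_0\ge d^2/4$, $|\dot B_0|\le2d$ and $|\ddot B_0|\le2$. By Eq. (15) with $j=0$, the function $B=B_0-G\ddot B_0$ satisfies

$$B\ge d^2/5,\qquad|\dot B|\le3d,\qquad|\ddot B|\le3,\qquad \ddot B=0\ \text{ a.e. off }F.\tag{16}$$

Let $e$ be the vertical unit vector of the terrain coordinates, and put $\beta=\min\{1/4,\ \eta/(5m_{wet})\}$. Let $\mathcal Z$ be the compact convex set of $z\in C^1([a,b];\mathbb R^3)$ such that $z(a)=z(b)=0$, $|\dot z|\le\sqrt\sigma\,d^2$, and $\dot z$ is $\beta$-Lipschitz. For $z\in\mathcal Z$ put $\delta=\beta Be+z$. Then

$$|z|\le\sqrt\sigma\,d^3,\qquad|\dot\delta|\le d,\qquad|\delta|\le d^2.$$

If $L_H$ is the Hölder constant of the terrain, the height of $r+\delta$ above it is at least

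$$\beta B-|z|-L_H|z|^{2/3}\ \ge\ d^2\left(\beta/5-\sqrt\sigma\,h-L_H\sigma^{1/3}\right).\tag{17}$$

This is positive on $(a,b)$, so $r+\delta$ lies in the interior of $K$ there.

Define $g_z=f(t,r+\delta,v+\dot\delta)-f(t,r,v)$. By (A2), $|g_z|\le Nd$ with $N$ independent of $z$ and $h$. Equation (15) with $j=1$ shows that $Gg_z$ has derivative at most $C_0N\sigma d^2\le\sqrt\sigma\,d^2$ in norm. By Eq. (14), its second derivative is $O(h)$, and hence at most $\beta$. Thus $z\mapsto Gg_z$ maps $\mathcal Z$ into itself. The map is continuous, so Schauder's theorem gives $z=Gg_z$.

For this $z$, take $\tilde r=r+\delta$ and $\tilde m=m$. The new thrust is

$$\tilde T=T+m\,(\ddot\delta-g_z).$$

Off $F$, the added term vanishes by Eq. (14) and Eq. (16). On $F$, its norm is at most $m_{wet}(3\beta+\beta+Nh)\le\eta$. Therefore $|\tilde T|\le T_m$ a.e., and $(\tilde r,\tilde m)$ is a patch of size $O(h)$. ∎

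## EQUIVALENCE OF THE TWO PROBLEMS

**Proof of Proposition 1:** For parts (a) and (b), replace $K$ by the closed set $r([0,t_f])$. Every trajectory constructed below then stays on the path of $x$.

(a) By Eq. (4), $\ddot r$ is continuous wherever $T$ is. Such a time is smoothable if $v\ne0$ there, with $\tilde r=r$. Lemma 5 covers almost all times with $v=0$. Lemma 4 completes the proof.

(b) For small $\eta>0$, keep $r$ and replace $m$ by $\hat m=m-\eta t/v_{ex}$. The new controls are $\hat T_m=T_m+\eta$ and $\hat T=(\hat m/m)T$. The hypotheses ensure that this trajectory is feasible for P2 and that

$$|\hat T|\le\hat T_m-\eta,\qquad \hat T_m\le T_{max}-\eta.$$

Every interior time with $v\ne0$ is now retimable. Apply Lemma 1 to these times, with the patches of Lemma 3. In the resulting trajectory, the velocity is zero at almost every slack time. This trajectory is recoverable by Lemmas 5 and 4. Its distance from $x$ can be made arbitrarily small by the choice of $\eta$ and of the patches.

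(c) As a function of $T_{max}$, the extended real number $J_2$ is nonincreasing. It is therefore left continuous at all but countably many $T_{max}>T_{min}$. Take such a value with $J_2<m_{wet}-m_{dry}$, and let $\varepsilon>0$. For some smaller thrust bound there is a P2 trajectory whose cost is below both $J_2+\varepsilon$ and $m_{wet}-m_{dry}$. Part (b) applies to it and gives $J_1\le J_2+\varepsilon$. ∎

**Proof of Proposition 2:** Let $x$ be feasible for P2. Apply Lemma 1, with the patches of Lemma 7, to the slack times at which $r$ is a terrain point. At almost every slack time of the resulting trajectory, the position lies either in the interior of $K$ or on one of the countably many submanifolds in the definition of regularity. The interior is itself a submanifold. Lemmas 5 and 6 show that almost every slack time is smoothable, and Lemma 4 shows that the new trajectory is recoverable. Since it can be taken arbitrarily close to $x$ with the same final mass, $x$ is recoverable.

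If $K$ is a countable union of $C^2$ submanifolds, the first step can be omitted. That step is the only use of (A2).

The feasible set of P2 is compact in the norm of Eq. (5). Indeed, (A1) and Gronwall's inequality bound $r$, $v$ and $\ddot r$ uniformly, and $|\dot m|\le T_{max}/v_{ex}$, so the Arzelà–Ascoli theorem applies. The control constraints are equivalent to the following inequalities for all $s<t$:

$$\begin{gathered}
\left|v(t)-v(s)-\int_s^tf(\tau,r,v)\,d\tau\right|\le v_{ex}\ln\frac{m(s)}{m(t)},\\
T_{min}(t-s)\le v_{ex}\big(m(s)-m(t)\big)\le T_{max}(t-s).
\end{gathered}\tag{18}$$

These inequalities, the position and mass constraints, and the boundary conditions all pass to the limit.

Thus, if P2 is feasible, its solution set is nonempty and closed. Each solution is a limit of P1 trajectories with the same cost. Those trajectories are optimal for both problems, which proves (a) and (b).

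If a P1 trajectory is not a local minimizer of P2, there are cheaper P2 trajectories arbitrarily close to it. Recovering them gives cheaper P1 trajectories arbitrarily close to it. This proves (c). ∎

## ANALYSIS AND EXAMPLES

The first example shows why a relaxed solution may have to be replaced. Take the vehicle of [1], with $m_{wet}=1400$ kg, $m_{dry}=1000$ kg, $T_{min}=20$ N and a specific impulse of 225 s. Start at rest on the fixed spin axis, 1000 m above a polar landing site, and take $t_f=2000$ s. Assume $|\nabla U|\le0.012$ m/s² on the vertical segment.

Descend with altitude $1000(1-3\tau^2+2\tau^3)$ m, where $\tau=t/t_f$, and set $T_m=T_{min}$. The rotational terms vanish and $|\ddot r|\le0.0015$ m/s², so $|T|\le18.9$ N. The cost is the universal lower bound $T_{min}t_f/v_{ex}$, about 18.1 kg. This trajectory solves P2 and violates the minimum thrust bound at every time.

The proof in [1] excludes a vanishing velocity costate by using the condition that the Hamiltonian is zero. That condition belongs to the free time problem and is not available for an arbitrary $t_f$. Proposition 1(a) nevertheless gives a solution of P1 on the same vertical segment, with the same fuel.

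The second example shows that Proposition 2 cannot be extended to all closed sets. It also shows that $C^2$ cannot be weakened to $C^{1,1}$ in the definition of regularity.

**Proposition 3:** *There are a compact $C^{1,1}$ arc $K$ and soft landing data with $f=0$ and $m_{wet}-m_{dry}>t_f/v_{ex}$ such that the following hold.*

*(a) If $T_{min}\le T_{max}=1$, then $J_2<m_{wet}-m_{dry}$, but P1 is infeasible.*

*(b) If $T_{min}=1<T_{max}$, then $J_1=J_2<\infty$, but P1 has no optimal solution.*

**Proof:** Take $v_{ex}=1$, $m_{wet}=2$, $m_{dry}=1/4$ and $t_f=2-\exp(-1)$. Put $A(t)=1/(2-t)$. Define $s_*(t)=t$ on $[0,1]$, and continue it as a $C^1$ function with $\ddot s_*=-A$ on $[1,t_f]$. Then $\dot s_*(t_f)=0$. Put $L=s_*(t_f)$.

Let $O$ be an open dense subset of $(0,1)$ of measure $1/2$. Let $\Gamma:[0,L]\to\mathbb R^3$ be a planar unit speed curve whose curvature is $A(s)$ for $s\in O$ and zero a.e. elsewhere. Its tangent turns by less than $\ln2<\pi/2$, so its image $K$ is a $C^{1,1}$ graph. Take $r_0=\Gamma(0)$, $v_0=\Gamma'(0)$, $r_f=\Gamma(L)$ and $v_f=0$.

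The trajectory $r=\Gamma\circ s_*$, $m=2-t$ has $T_m=1$ and $|T|\le1$. It is feasible for P2 in both cases, with cost $t_f<7/4$.

Now consider any P2 trajectory with $T_m\le1$ a.e. Then $m\ge2-t$, so $|\ddot r|\le A(t)$. Write $r=\Gamma\circ s$, where $s$ has a Lipschitz derivative. The tangential and normal components of the acceleration give

$$|\ddot s|\le A(t)\ \text{ a.e.},\qquad A(s(t))\,\dot s(t)^2\le A(t)\ \text{ when }s(t)\in O.\tag{19}$$

The second inequality extends to every time with $s(t)<1$. It is trivial if $\dot s(t)=0$, and otherwise $t$ is a limit of times with $s\in O$.

The terminal conditions and the first inequality give

$$s(1)=L+\int_1^{t_f}(\tau-1)\,\ddot s(\tau)\,d\tau\ \ge\ s_*(1)=1.$$

Let $t_1\le1$ be the first time at which $s=1$, and put $\Psi(u)=\int_0^u\sqrt{A}$. By the second inequality, $\Psi(s(t))-\Psi(t)$ is nonincreasing on $[0,t_1]$. It starts at zero and ends at $\Psi(1)-\Psi(t_1)\ge0$, so it vanishes identically. Hence $t_1=1$ and $s(t)=t$ on $[0,1]$. It follows that $T=0$ a.e. on $[0,1]\setminus O$, a set of positive measure.

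Thus no P1 trajectory has $|T|\le1$ a.e., which proves (a).

In case (b), the trajectory above attains the lower bound $T_{min}t_f/v_{ex}=t_f$, so $J_2=t_f$. Proposition 1(b) gives $J_1=t_f$. A P1 trajectory with this cost would have $|T|=1$ a.e., which has just been excluded. ∎

## CONCLUSION

The slack variable relaxation remains valid under very general position constraints fixed in the asteroid. For any closed set, a relaxed trajectory with piecewise continuous thrust can be made admissible without leaving its path or changing its flight time or fuel. Among problems whose relaxed optimum leaves some propellant, a gap in optimal fuel can occur for at most countably many values of the maximum thrust. For regular sets and 1/2-Hölder gravity there is no gap, and the optimum is attained whenever the relaxed problem is feasible. Proposition 3 shows that some restriction on the set is necessary for these last conclusions.

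These results concern the equivalence of P1 and P2. They do not address the convergence of the successive solution method that [1] uses for the remaining nonlinearities. The recovered thrust may switch infinitely often, and pointing, slew rate and speed limits are not included. Whether the terrain exponent $2/3$ can be lowered remains open.

## REFERENCES

[1] R. Pinson and P. Lu, "Rapid Generation of Optimal Asteroid Powered Descent Trajectories via Convex Optimization," Paper AAS 15-616, 2015.

[2] B. Açıkmeşe and S. Ploen, "Convex Programming Approach to Powered Descent Guidance for Mars Landing," *Journal of Guidance, Control, and Dynamics*, Vol. 30, No. 5, 2007, pp. 1353–1366.

[3] B. Açıkmeşe and L. Blackmore, "Lossless Convexification of a Class of Optimal Control Problems with Non-convex Control Constraints," *Automatica*, Vol. 47, 2011.

[4] L. Blackmore, B. Açıkmeşe and J. M. Carson, "Lossless Convexification of Control Constraints for a Class of Nonlinear Optimal Control Problems," *Systems & Control Letters*, Vol. 61, 2012.

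[5] M. W. Harris and B. Açıkmeşe, "Lossless Convexification of Non-convex Optimal Control Problems for State Constrained Linear Systems," *Automatica*, Vol. 50, 2014.

[6] D. Malyuta et al., "Convex Optimization for Trajectory Generation," arXiv:2106.09125, 2021.

[7] R. Yang, W. Wen, P. Yang, Z. Zhao and F. Huang, "Unified Sufficient Conditions for Exact Convex Relaxation of Nonconvex Optimal Control Problems," PolyU Institutional Research Archive, 10397/118404.

[8] S. Kunhippurayil, M. W. Harris and O. Jansson, "Lossless Convexification of Optimal Control Problems with Annular Control Constraints," *Automatica*, Vol. 133, 2021.

[9] D. Luo, K. Echigo and B. Açıkmeşe, "Revisiting Lossless Convexification: Theoretical Guarantees for Discrete-time Optimal Control Problems," arXiv:2410.09748, 2024.

[10] H. Frankowska and F. Rampazzo, "Filippov's and Filippov–Ważewski's Theorems on Closed Domains," *Journal of Differential Equations*, Vol. 161, 2000.

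[11] N. Augier, M. Korda and R. Rios-Zertuche, "Sufficient Conditions for the Absence of Relaxation Gaps in State-Constrained Optimal Control," arXiv:2503.13780, 2025.

[12] N. Augier, M. Korda and R. Rios-Zertuche, "Young Measure Relaxation Gaps for Controllable Systems with Smooth State Constraints," arXiv:2503.13776, 2025.

[13] J. E. Bobrow, S. Dubowsky and J. S. Gibson, "Time-Optimal Control of Robotic Manipulators Along Specified Paths," *International Journal of Robotics Research*, Vol. 4, No. 3, 1985.

[14] R. Cerf and C. Mariconda, "On Bang-Bang Constrained Solutions of a Control System," *SIAM Journal on Control and Optimization*, Vol. 33, 1995.

[15] B. Dacorogna and P. Marcellini, *Implicit Partial Differential Equations*, Birkhäuser, 1999.

[16] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
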